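\documentclass[12pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}{Lemma}[section]
\DeclareMathOperator{\vect}{vec}
\DeclareMathOperator{\KL}{KL}
\newcommand{\X}{\mathcal X}
\newcommand{\A}{\mathcal A}
\newcommand{\I}{\mathcal I}
\newcommand{\Pn}{\mathbb P_n}
\newcommand{\Qn}{\mathbb Q_n}
\newcommand{\tth}{\tilde\theta}

\title{\bf Efficient Estimation of Effect Modification with a Growing Number of Treatments}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Liang and Yu model the contrasts among $K$ treatments as unknown functions of $d$ linear indices. Their estimator of the indices is shown to reach the efficiency bound for fixed $K$ and small $d$, when the propensity score and the error variance are constant. We construct an estimator that reaches the bound without these restrictions, and we determine how fast $K$ may grow with the sample size $n$. Suppose the link functions have smoothness $s>\max(1,d/2)$. With known propensity scores, the bound is attainable if and only if $K=o(n)$. With unknown propensity scores and a smooth main effect, it is attainable if $K=o(n^{1-d/(2s)})$, whereas no estimator is root-$n$ consistent if $K/n^{1-d/(2s)}\to\infty$. The covariate density, the propensity scores and the error variances need not be continuous. Knowing the propensity scores thus leaves the efficient score unchanged, but multiplies the number of treatments that can be handled by a power of $n$.
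\end{abstract}

\section{Introduction}

Studies of effect modification often compare many treatments. An online experiment may randomize its users among thousands of variants, and a study of health care quality may compare hundreds of providers. A single arm then says little about which subjects benefit from it. The arms can still be pooled if the same few combinations of covariates modify all of their effects.

Liang and Yu \cite{LY} formalized this by a multiple index model for the contrasts among $K$ treatments, with an unspecified main effect. They derived the efficient score for the index matrix and proposed the estimators iMAVE and iMAVE2. Their main asymptotic results, Theorems 5.3 and 5.5, give asymptotic normality and are stated for $K=2$ with the true propensity score. The number of indices $d$ is at most five, and the bandwidth condition of their Theorem 5.3 can be met only for $d\le3$. The limiting variance is shown to equal the efficiency bound when the propensity score is constant and the errors are homoscedastic and conditionally independent of treatment.

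Other work on index models for contrasts also keeps $K$ fixed. Single index versions are treated in \cite{Song,Park,Ghosh}. Huang and Yang \cite{HY} obtain asymptotic normality for two treatments and any $d$ by means of higher order kernels, but do not pursue efficiency. Efficient estimators for one multiple index regression are given in \cite{MZ,LLY}. A growing $K$ is studied by Kramer, Kennedy and Opper \cite{KKO}, whose targets are average potential outcomes. The closest results with many groups come from multi-task learning. Niu et al.\ \cite{Niu} and Cai, Chakraborty and Kpotufe \cite{CCK} give sharp rates for a subspace shared by linear regressions, with extensions to some nonlinear models. These are results on rates rather than on the efficiency bound.

A growing $K$ creates an incidental parameter problem \cite{NS} in which every incidental parameter is a function. A link function cannot be learned faster than $(K/n)^{1/2}$. The usual requirement that nuisance errors be $o(n^{-1/4})$ \cite{DML} therefore fails once $K$ is of order $\sqrt n$.

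We make three contributions. First, we give an estimator that is efficient under heteroscedasticity and covariate dependent assignment. It allows any $d$ below twice the smoothness $s$ of the links, and it is computed by a fixed number of least squares stages. Second, when the propensity scores are known, we show that it remains efficient whenever $K=o(n)$, however slowly the arm sizes diverge. We also show that no estimator is efficient otherwise, although the root-$n$ rate survives up to $K=O(n)$. Third, when the propensity scores are unknown, we show that the threshold drops to $n^{1-d/(2s)}$. Neither threshold has a logarithmic gap.

Several of our tools are borrowed. Removing a nonparametric component by an undersmoothed series projection is due to Donald and Newey \cite{DN}, and we use cross-fitting as in \cite{DML}. One of our initial estimators combines the structural adaptation of \cite{HJPS,DJS} with the product of two independent replicas used in \cite{Niu}. The lower bound for unknown propensity scores perturbs two nuisance functions with the same random signs, following Robins et al.\ \cite{RTLV}, and separates observations that share no perturbation, as in \cite{AP}. That a known propensity score can matter without changing the efficiency bound was stressed by Robins and Ritov \cite{RR}. The new ingredients are a projection that balances the main effect and all $K$ links at once, and an analysis of it that needs no control of an empirical Gram matrix.

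\section{A multiple index model for many contrasts}

We observe $n$ independent copies of $(X,T,Y)$. The covariate $X$ has density $f$ on $\X=[-1/2,1/2]^p$, the treatment $T$ lies in $\{1,\dots,K\}$ with $K\ge2$, and $Y$ is real. Let $\pi_k(x)=P(T=k\mid X=x)$, and let $\mu_k(x)$ and $\sigma_k^2(x)$ be the mean and variance of $Y$ given $X=x$ and $T=k$. We call the study \emph{randomized} if the $\pi_k$ are known and \emph{observational} if they are not.

Fix $1\le d<p$ and write $x=(w,v)$ with $w\in\mathbb R^d$. For a $(p-d)\times d$ matrix $\theta$ put
\[
B_\theta=\begin{pmatrix}I_d\\ \theta\end{pmatrix},\qquad u_\theta(x)=B_\theta^\top x=w+\theta^\top v .
\]
The model of \cite{LY} says that all contrasts among $\mu_1,\dots,\mu_K$ are functions of $u_{\theta_0}$. Equivalently,
\begin{equation}\label{model}
\mu_k(x)=m(x)+\Delta_k(x),\qquad \Delta_k=g_k\circ u_{\theta_0},\qquad \sum_{k=1}^K g_k=0 .
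\end{equation}
Here $m=K^{-1}\sum_k\mu_k$ is the main effect, and the target is $\theta_0$. The dimensions $p$ and $d$ are fixed and known. The number $K$ and the law $P$ may change with $n$.

We regard an array $F=(F_k)$ of functions on $\X$ as one function of $(x,k)$, and write $PF=EF_T(X)$. Let $\nu$ be the uniform distribution on $\X\times\{1,\dots,K\}$, and let $\|F\|^2=K^{-1}\sum_k\int|F_k|^2$. The symbol $|\cdot|$ denotes the Euclidean or Frobenius norm.

\section{The efficient score as a weighted residual}

We need a form of the efficient score that involves no matrix of order $K$. Put
\[
e=Y-\mu_T(X),\qquad \omega_k=\sigma_k^{-2},\qquad Z_k(x)=\vect\{v\,\nabla g_k(u_{\theta_0}(x))^\top\}.
\]
Let $\A_\theta$ be the space of square integrable functions $a(x)+b_k(u_\theta(x))$. Let $\Pi_\theta$ be the projection onto $\A_\theta$ for the inner product $P(\omega FF')$, applied to vectors by coordinates. Define
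\[
R_\theta=Z-\Pi_\theta Z,\qquad H_\theta=\omega R_\theta ,
\]
and omit the subscript when $\theta=\theta_0$. The normal equations say that $P(H_\theta F)=0$ for $F\in\A_\theta$, that is,
\begin{equation}\label{normal}
\sum_k\pi_k(X)H_{\theta,k}(X)=0,\qquad E\{\pi_k(X)H_{\theta,k}(X)\mid u_\theta(X)\}=0\quad\text{for all }k .
\end{equation}

In this notation, Theorem 3.1 of \cite{LY} states that the orthogonal complement of the nuisance tangent space consists of the variables $F_T(X)e$, where $F$ satisfies the constraints \eqref{normal} at $\theta_0$. The score $S$ for $\vect\theta$ has $E(Se\mid X,T)=Z_T(X)$. For every such $F$ we get $E(SFe)=P(ZF)=P(RF)=E(He\,Fe)$. Hence the efficient score and the efficient information are
\[
H_T(X)\,e\qquad\text{and}\qquad \I=P(\omega RR^\top).
\]
As noted in \cite{LY}, they are the same in randomized and observational studies.

\section{Estimation and algorithm}\label{s:alg}

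The procedure uses the constants $s$, $r$ and $L$ of the conditions in Section~\ref{s:theory}. The data are split into a fixed number of parts, each of size proportional to $n$, and $\Pn$ denotes the average over the part in use. Put
\[
\kappa=K/n,\qquad s_1=\min(s-1,1),\qquad \gamma=s_1/(2p+4).
\]

\subsection{Rough estimates of the nuisance functions}\label{s:rough}

Divide $\X$ into $J^p$ equal cubes, where $J=\lceil\kappa^{-1/(p+2)}\rceil$. Give subject $i$ the weight $1/\{K\pi_{T_i}(X_i)\}$ in a randomized study, and the weight one in an observational study.
\begin{enumerate}
\item In each cube and arm, compute the weighted means of $Y$ and $Y^2$, taken as zero if there are no subjects. Clip the first to $[-L,L]$ to obtain $\check\mu_k$. Subtract $\check\mu_k^2$ from the second and clip to $[1/L,L]$ to obtain $1/\check\omega_k$.
\item Put $\check m=K^{-1}\sum_k\check\mu_k$ and $\check\Delta_k=\check\mu_k-\check m$.
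\item Let $\check D_k(x)\in\mathbb R^p$ collect the difference quotients of $\check\Delta_k$ along the coordinate axes, with steps of length $J^{-1/2}/2$ directed towards zero. Let $\check D_{k,w}$ be its first $d$ coordinates, and put $\check Z_k=\vect(v\check D_{k,w}^\top)$.
\end{enumerate}

\subsection{The balancing update}\label{s:update}

The update takes the rough estimates and a current value $\tth$ with $|\tth|\le L$, and uses a sample independent of them. Cover $\mathbb R^d$ by a grid of cubes of side $h$. Their preimages in $\X$ under $u_{\tth}$ are called \emph{slabs}. Let $\hat\A$ consist of the functions $a(x)+b_k(u_{\tth}(x))$ in which each $b_k$ is a polynomial of degree less than $s$ on each cube. The remaining choices depend on the study.

In a \emph{randomized} study, $h=n^{-2/(2s+d)}$, the function $a$ is unrestricted, and
\[
\Qn F=\Pn\Big\{\sum_k\pi_k(X)F_k(X)\Big\}.
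\]
We let $\hat\mu_k(x)$ be $\check m(x)$ plus the Lebesgue average of $\check\Delta_k$ over the slab containing $x$.

In an \emph{observational} study, $h=(K/n^2)^{1/(2s+d)}$, and $a$ is a polynomial of degree less than $r$ on each cube of a grid of side $h_1=1/\lceil n^{2/(2r+p)}\rceil$ in $\X$. We let $\Qn F=\Pn F_T(X)$ and $\hat\mu=0$.

In both cases the update has two steps.
\begin{enumerate}
\item Let $\hat\Pi\check Z$ minimize $\Qn(\check\omega|\check Z-F|^2)$ over $F$ with coordinates in $\hat\A$. Put $\hat R=\check Z-\hat\Pi\check Z$, $A=\check\omega\hat R$ and $\hat\I=\Qn(\check\omega\hat R\hat R^\top)$.
\item Compute, with a generalized inverse if needed,
\begin{equation}\label{update}
\vect\theta^+=\vect\tth+\hat\I^{-1}\,\Pn\big[A_T(X)\{Y-\hat\mu_T(X)\}\big].
\end{equation}
\end{enumerate}
The weights satisfy $\Qn(AF)=0$ exactly for all $F\in\hat\A$. In a randomized study $\Qn$ assigns a fraction of every subject to every arm. Each link is then balanced on all the covariate values in the sample, and not only on those of its own arm. This explains the difference between the two thresholds.

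\subsection{Initial estimators}\label{s:init}

For a $p\times p$ matrix $M$ with leading $d\times d$ block $M_{11}$ and lower left block $M_{21}$, let $\vartheta(M)$ be the projection of $M_{21}M_{11}^{-1}$ onto the ball $\{|\theta|\le L\}$. Set $\vartheta(M)=0$ if $M_{11}$ is singular.

For a randomized study, fix an orthonormal basis $\phi_1,\phi_2,\dots$ of $L^2(\X)$ whose elements are smooth and compactly supported in the interior of $\X$. We use the first $N$ of them, where the constant $N$ is specified in Section~\ref{p:init}. Let $\mathcal E$ be the union of their supports. Given a partition of $\X$ into cells, one round consists of the following steps.
\begin{enumerate}
\item For each $k$, on each cell that meets $\mathcal E$, regress $Y^{(k)}=Y(1\{T=k\}-K^{-1})/\pi_T(X)$ on the polynomials in $x$ of degree less than $s$. Call the fit $\hat\Delta_k$, and put $\hat\beta_{kj}=-\int\hat\Delta_k\nabla\phi_j$.
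\item Repeat this on an independent sample to get $\hat\beta'_{kj}$.
\item Return $\vartheta(\hat M)$, where $\hat M=K^{-1}\sum_k\sum_{j\le N}\hat\beta_{kj}\hat\beta_{kj}'^{\top}$.
\end{enumerate}
The first round uses cubes of side $1/\lceil h^{-d/p}\rceil$. It is followed by $\lceil\log(p/d)/\log s\rceil$ rounds, each on fresh data and with the slabs of the preceding output as cells.

For an observational study, compute the rough estimates on one part of the data and start from $\vartheta(K^{-1}\sum_k\int\check D_k\check D_k^\top)$. Apply \eqref{update} on $\lceil s/(\gamma ds_1)\rceil$ fresh parts in turn, projecting onto $\{|\theta|\le L\}$ each time.

\subsection{The final estimator}

Split the data into halves. Compute the rough estimates and the initial estimator on one half, and apply \eqref{update} on the other. Then exchange the halves. Let $\hat\theta$ and $\bar\I$ be the averages of the two values of $\theta^+$ and of $\hat\I$, weighted by the sizes of the updating samples.

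\section{Theoretical results}\label{s:theory}

We say that an estimator $\bar\theta$ \emph{attains the bound} along a sequence of laws if
\begin{equation}\label{eff}
\sqrt n\,\I^{1/2}\vect(\bar\theta-\theta_0)\to N(0,I_{d(p-d)})\quad\text{in distribution},
\end{equation}
where $\I$ and $\theta_0$ belong to the $n$th law. We address three questions.
\begin{enumerate}
\item How accurate are the initial estimators?
\item For which $K$ does $\hat\theta$ attain the bound?
\item Can another estimator attain it for larger $K$?
\end{enumerate}
They are answered by Theorems~\ref{t:init}, \ref{t:main} and \ref{t:conv}, of which the last two are the main results. The constants $s$, $r$ and $L\ge1$ in the following conditions do not depend on $n$. The norm of $C^s$ bounds all derivatives of order less than $s$, and the H\"older constants of exponent $s+1-\lceil s\rceil$ of the highest ones.

\begin{enumerate}
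\item[(C.1)] $L^{-1}\le f\le L$, and $L^{-1}\le K\pi_k\le L$ for all $k$.
\item[(C.2)] Model \eqref{model} holds with $|\theta_0|\le L$ and $\|g_k\|_{C^s(\mathbb R^d)}\le L$, where $s>\max(1,d/2)$.
\item[(C.3)] $K^{-1}\sum_k\int_\X(\nabla g_k\nabla g_k^\top)(u_{\theta_0}(x))\,dx\succeq L^{-1}I_d$.
\item[(C.4)] $E(Y^4\mid X,T)\le L$, and $\sigma_k^2\ge L^{-1}$ for all $k$.
\item[(C.5)] Some compact subset of $L^2(\X)$ contains $f$, $m$, $K\pi_k$ and $\sigma_k^2$ for all $k$ and $n$.
\item[(C.6)] $\|m\|_{C^r(\X)}\le L$, where $r>p/2$.
\end{enumerate}
Condition (C.3) identifies $\theta_0$. It concerns an average, so individual arms may have constant links. Condition (C.5) holds automatically if the law does not depend on $n$. For growing $K$, a common bound on total variation, or on a H\"older norm of any positive order, is enough. The estimator does not use the compact set. Condition (C.6) is used only in observational studies. Our upper bounds hold along every sequence of laws that satisfies the stated conditions. The lower bounds assume that $L$ exceeds a constant depending on $p$, $d$ and $s$.

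\begin{theorem}\label{t:init}
Let $\epsilon_n=\min(1,\,n^{-1/2}+\sqrt K/n)$.
\begin{enumerate}
\item[(a)] In a randomized study satisfying (C.1)--(C.4), the initial estimator has error $O_p(\epsilon_n)$. Conversely, there is $c>0$ such that every estimator has error at least $c\epsilon_n$ with probability at least $3/8$ under some law satisfying these conditions.
\item[(b)] In an observational study satisfying (C.1)--(C.6) with $K=o(n^{1-d/(2s)})$, the initial estimator has error $O_p(n^{-1/2})$.
\end{enumerate}
\end{theorem}

The rate in (a) depends on $n$ and $K$ in the same way as the rate for linear tasks in \cite{Niu}.

\begin{theorem}\label{t:main}
Assume (C.1)--(C.5), and assume that either
\begin{enumerate}
\item[(a)] the study is randomized and $K=o(n)$, or
\item[(b)] the study is observational, (C.6) holds and $K=o(n^{1-d/(2s)})$.
\end{enumerate}
Then the eigenvalues of $\I$ stay bounded away from zero and infinity, $\bar\I-\I=o_p(1)$, and
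\[
\sqrt n\,\vect(\hat\theta-\theta_0)=\I^{-1}\frac1{\sqrt n}\sum_{i=1}^nH_{T_i}(X_i)e_i+o_p(1).
\]
In particular, $\hat\theta$ attains the bound.
\end{theorem}

Wald regions based on $\bar\I$ therefore have the nominal limiting coverage. For a fixed law, the theorem replaces the local efficiency of iMAVE2 by efficiency at every law satisfying (C.1)--(C.4), together with (C.6) if the propensity scores are unknown. In a randomized study the links are then the only functions required to be continuous.

\begin{theorem}\label{t:conv}
\leavevmode
\begin{enumerate}
\item[(a)] Suppose that $K/n\not\to0$. For every estimator, \eqref{eff} fails along some sequence of laws satisfying (C.1)--(C.6) with $f=1$, $m=0$ and $\pi_k=1/K$.
\item[(b)] Suppose that $K/n^{1-d/(2s)}\to\infty$. For every estimator $\bar\theta$ that does not use the propensity scores, $\sqrt n(\bar\theta-\theta_0)$ fails to be bounded in probability along some sequence of laws satisfying (C.1)--(C.6) with $f=1$, $m=0$ and $\sup_{k,x}|K\pi_k(x)-1|\to0$.
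\end{enumerate}
\end{theorem}

For example, take $d=s=2$. A randomized study supports efficient inference with $o(n)$ treatments. An observational study supports it with $o(\sqrt n)$ treatments. It loses even the root-$n$ rate when $K/\sqrt n\to\infty$, although the assignment may be uniformly close to equal randomization.

\section{Discussion}

The efficiency bound of \cite{LY} is attainable far beyond a fixed number of treatments, and the range depends on whether the assignment mechanism is known. Our conditions and theirs are not nested. They assume four derivatives of the covariate density and exponential moments of the errors. We assume neither, but we require a density bounded away from zero on a cube and links of smoothness $s>\max(1,d/2)$.

For observational studies we have not settled the boundary case in which $K$ is exactly of order $n^{1-d/(2s)}$, nor the optimal rate above it. For randomized studies with $K$ proportional to $n$, the rate is $n^{-1/2}$ but the best constant remains open. We have also taken $d$ and the smoothness as known and the arms as comparable in size. The results are asymptotic, and we have not examined finite sample performance.

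\newpage
\begin{center}{\large\bf Supplemental Materials}\end{center}
\setcounter{section}{0}
\renewcommand{\thesection}{S\arabic{section}}

Positive constants $c$ and $C$ depend only on $p,d,s,r,L$ and the fixed choices made in Section~\ref{s:alg}. The change of variables $x\mapsto(u_\theta(x),v)$ has Jacobian one. The \emph{fiber} over $u$ is the set $\{v:(u-\theta^\top v,v)\in\X\}$.

\section{The population projection}

Consider uniformly bounded functions $F$ of $(x,k)$ that may depend on $n$ and on $\theta$, where $|\theta|\le L$. Call $F$ \emph{tame} if for every $\varepsilon>0$ there are functions $F'_k(\theta,x)$ with $\sup_{n,\theta}\|F-F'(\theta,\cdot)\|\le\varepsilon$ that are Lipschitz in $(\theta,x)$ with a constant free of $n$ and $k$. By clipping, $F'$ may be taken to obey the same bounds as $F$.

Tameness is preserved by sums, products, averages over $k$, uniform limits, and reciprocals of functions bounded away from zero. A compact subset of $L^2(\X)$ has a finite $\varepsilon$-net of Lipschitz functions. So under (C.1)--(C.5) the functions $f$, $K\pi$, $\sigma^2$, $\mu$ and $Z$ are tame.

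\begin{lemma}\label{l:pop}
Assume (C.1)--(C.5).
\begin{enumerate}
\item[(a)] $|R_\theta|\le C$ for all $|\theta|\le L$.
\item[(b)] $cI\preceq\I\preceq CI$.
\item[(c)] $\|R_\theta-R\|\to0$ as $|\theta-\theta_0|\to0$, uniformly in $n$. If the grid sides defining $\hat\A$ tend to zero, the $\|\cdot\|$-distance from each coordinate of $\Pi_{\tth}Z$ to $\hat\A$ tends to zero, uniformly in $|\tth|\le L$.
\end{enumerate}
\end{lemma}

\begin{proof}
(a) Write $U=u_\theta(X)$. Consider the probability measure whose $\nu$-density is proportional to $\rho_k=fK\pi_k\omega_k\in[L^{-3},L^3]$. Under it, let $E_1$ and $E_2$ denote conditional expectation given $X$ and given $(U,T)$. The conditional law of $X$ given $(U,T)$ is at least $L^{-12}$ times its conditional law given $U$. So if a bounded function $\varphi(X)$ has conditional mean zero given $U$, then
\[
\sup|E_1E_2\varphi|\le\sup|E_2\varphi|\le(1-L^{-12})\sup|\varphi| .
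\]
By the tower property, $E_1E_2\varphi$ again has conditional mean zero given $U$, and so does $E_1(Z-E_2Z)$. Hence the series in
\begin{equation}\label{series}
a=\sum_{j\ge0}(E_1E_2)^jE_1(Z-E_2Z),\qquad b=E_2(Z-a)
\end{equation}
converges geometrically in supremum norm, and $|a|+|b|\le C$. It gives $a=E_1(Z-b)$. This identity and the definition of $b$ are the normal equations, so $\Pi_\theta Z=a+b$.

(b) The upper bound follows from (a). For a $(p-d)\times d$ matrix $t$ we have $\vect(t)^\top Z_k=v^\top t\nabla g_k(u)$, where $u=u_{\theta_0}(x)$. Subtracting the average over $k$ is a contraction for $\|\cdot\|$. It leaves $Z$ unchanged and removes every function of $x$ alone. Therefore
\[
\vect(t)^\top\I\vect(t)\ge\frac cK\sum_k\int\min_{y\in\mathbb R}\int_{\text{fiber over }u}\{v^\top t\nabla g_k(u)-y\}^2\,dv\,du .
\]
The gradients are bounded, so there is a constant $\eta>0$ such that (C.3) holds with $(1-\eta)\X$ and $(2L)^{-1}$ in place of $\X$ and $L^{-1}$. If $u\in u_{\theta_0}((1-\eta)\X)$, its fiber contains a ball of radius $\eta/(2L)$, and the minimum is at least $c|t\nabla g_k(u)|^2$. Fibers have volume at most one. The right side is thus at least $cK^{-1}\sum_k\int_{(1-\eta)\X}|t\nabla g_k(u_{\theta_0}(x))|^2dx\ge c|t|^2$.

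(c) The function $\rho$ is tame, so $E_1F=\sum_k\rho_kF_k/\sum_k\rho_k$ is tame whenever $F$ is. We show that $E_2F$ is tame as well, with approximants that are Lipschitz functions of $(\theta,u_\theta(x))$. Take $F$ scalar with $|F|\le1$, extend functions by zero outside $\X$, and put
\[
n_{0k}(\theta,u)=\int\rho_k(u-\theta^\top v,v)\,dv,\qquad n_{1k}(\theta,u)=\int(\rho F)_k(u-\theta^\top v,v)\,dv .
\]
Then $E_2F=n_1/n_0$. After multiplication by a Lipschitz cutoff, the approximants of $\rho$ and $\rho F$ may be taken Lipschitz on $\mathbb R^p$ and zero outside $\X$. Their fiber integrals $n_0'$ and $n_1'$ are bounded and Lipschitz in $(\theta,u)$, and $K^{-1}\sum_k\int|n_{jk}-n'_{jk}|\,du\le\varepsilon$ for $j=0,1$.

Let $D=\max(n_0',\varepsilon)$, and let $b'$ be $n_1'/D$ clipped to $[-1,1]$. This function is Lipschitz in $(\theta,u)$, and
\[
n_0|E_2F-b'|\le D|E_2F-b'|+2|D-n_0|\le|n_1-n_1'|+3(|n_0-n_0'|+\varepsilon).
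\]
Integrating over the bounded range of $u$ and averaging over $k$ gives $\|E_2F-b'\|^2\le C\varepsilon$.

By \eqref{series}, $a$ is tame and $b$ has Lipschitz approximants in $(\theta,u)$. The Lipschitz property in $\theta$ gives the first claim. Replacing the approximants by their values at one point of each grid cube gives the second.
\end{proof}

\section{The rough estimates}

\begin{lemma}\label{l:rough}
Under the assumptions of Theorem~\ref{t:main},
\[
\|\check\mu-\mu\|+\|\check\omega-\omega\|=o_p(1),\qquad \|\check D-\nabla\Delta\|+\|\check Z-Z\|=O_p(\kappa^\gamma).
\]
\end{lemma}

\begin{proof}
On a cube $S$, let $\bar\mu_k$ equal $E\{\mu_k(X)\mid X\in S\}$ in a randomized study and $E\{\mu_k(X)\mid X\in S,T=k\}$ in an observational study. Given that $j\ge1$ subjects fall in cube $S$ and arm $k$, their weighted values of $Y-\bar\mu_k$ are independent and centered with bounded variance. Their weights sum to at least $j/L$. So the mean squared error of $\check\mu_k$ about $\bar\mu_k$ is at most $C/(j+1)$, and this also holds for $j=0$. The count $j$ is binomial with mean at least $c/(\kappa J^p)$. Hence
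\[
E\|\check\mu-\bar\mu\|^2\le C\kappa J^p\le CJ^{-2}.
\]
By (C.4) the same argument applies to $Y^2$. Weighted averaging over cubes is a bounded operator for $\|\cdot\|$, and it changes a Lipschitz function by $O(1/J)$. Since $\mu$ and $\mu^2+\sigma^2$ are tame and $J\to\infty$, the first claim follows.

We also have $\bar\mu_k-K^{-1}\sum_l\bar\mu_l=\Delta_k+O(1/J)$. In a randomized study this holds because the left side is $E\{\Delta_k(X)\mid X\in S\}$. In an observational study it holds because $r>p/2\ge1$ makes every $\mu_k$ Lipschitz. Thus $\|\check\Delta-\Delta\|=O_p(1/J)$. Since $\nabla\Delta_k$ is $s_1$-H\"older,
\[
\|\check D-\nabla\Delta\|\le C\big(J^{-s_1/2}+J^{1/2}\|\check\Delta-\Delta\|\big)=O_p(\kappa^\gamma).
\]
The first $d$ coordinates of $\nabla\Delta_k$ are $\nabla g_k\circ u_{\theta_0}$, which gives the bound for $\check Z$.
\end{proof}

\section{The balancing update}

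Throughout this section the assumptions of Theorem~\ref{t:main} hold. We call the data that produced $\tth$ and the rough estimates the \emph{training data}.

In a randomized study, $s>d/2$ gives $h^s=o(n^{-1/2})$ and $h^{-d}=o(n)$. In an observational study,
\begin{equation}\label{band}
nh^{2s}=Kh^{-d}/n=\big(K/n^{1-d/(2s)}\big)^{2s/(2s+d)}\to0 ,
\end{equation}
and $r>p/2$ gives $h_1^r=o(n^{-1/2})$ and $h_1^{-p}=o(n)$. In that case $\dim\hat\A\le C(Kh^{-d}+h_1^{-p})=o(n)$.

\begin{lemma}\label{l:key}
Let $\tilde H$ be a coordinate of $H_{\tth}$. Then
\[
\Xi=\sup\{|\Qn(\tilde HF)|:F\in\hat\A,\ \Qn F^2\le1\}=o_p(1).
\]
\end{lemma}

\begin{proof}
Condition on the training data and write $U=u_{\tth}(X)$. All bounds below are uniform in $\tth$.

\emph{Randomized study.} Write $F_k=a+b_k(U)$ with $\sum_kb_k=0$, by moving the average of the $b_k$ into $a$. Then $K^{-1}\sum_k\Pn b_k^2\le K^{-1}\sum_k\Pn F_k^2\le L$. By the first equation in \eqref{normal},
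\[
\Qn(\tilde HF)=K^{-1}\sum_k\Pn\{y_k\,b_k(U)\},\qquad y_k=K\pi_k(X)\tilde H_k(X).
\]
Let $\hat y_k$ be the least squares fit of $y_k$ on the piecewise polynomials in $U$. The Cauchy--Schwarz inequality gives $\Xi^2\le LK^{-1}\sum_k\Pn\hat y_k^2$. Given the $U_i$, the sample values of $y_k$ are independent and bounded, and they are centered by the second equation in \eqref{normal}. The projection has rank at most $Ch^{-d}$. Hence $E\Xi^2\le Ch^{-d}/n\to0$.

\emph{Observational study.} Fix $\ell\ge1$, and let $[F]$ denote $F$ clipped to $[-\ell,\ell]$. We first show that
\begin{equation}\label{corner}
|P(\tilde H[F])|\le C\ell\,\nu(|F|>\ell)\qquad\text{for every }F\in\A_{\tth}.
\end{equation}
For this purpose let $(X,T)$ have law $\nu$. Let $X'$ be a conditionally independent copy of $X$ given $U$, and let $T'$ be uniform, with $T$, $T'$ and $(X,X')$ independent. Consider the interaction contrast of a two-way table,
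\[
W=[F](X,T)-[F](X,T')-[F](X',T)+[F](X',T').
\]
Without clipping this expression is zero. Each of its four arguments has law $\nu$, so $E|W|\le4\ell\cdot4\nu(|F|>\ell)$. Moreover $E(W\mid X,T)=[F]-F'$ for a bounded $F'\in\A_{\tth}$, because the last three terms become functions of $X$, of $(U,T)$ and of $U$. Now $P(\tilde HF')=0$, $|\tilde H|\le C$, and the law of $(X,T)$ under $P$ is at most $L^2\nu$. This proves \eqref{corner}.

Next, a vector space of functions of dimension $D$ has VC-subgraph index at most $D+2$, and clipping does not increase the index. A uniformly bounded class of index $V$ has $L^2$ covering numbers at most $(C/\varepsilon)^{CV}$ under every probability measure. A bounded class with such covering numbers has $E\sup|\Pn-P|\le C\sqrt{V/n}$, with constants depending on the bound \cite[Lemma 2.6.15, Theorems 2.6.7 and 2.14.1]{VW}. The covering bound passes from $[F]$ to $\tilde H[F]$ and $[F]^2$. Since $\dim\hat\A=o(n)$,
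\[
\sup_{F\in\hat\A}\Big\{|(\Pn-P)(\tilde H[F])|+|(\Pn-P)[F]^2|\Big\}=o_p(1).
\]
With probability tending to one, every $F\in\hat\A$ with $\Pn F^2\le1$ therefore has $P[F]^2\le2$, and so $\nu(|F|>\ell)\le C/\ell^2$. For such $F$ we also have $|\Pn\{\tilde H(F-[F])\}|\le C\Pn F^2/\ell\le C/\ell$. Together with \eqref{corner} this gives $\Xi\le C/\ell+o_p(1)$, with $C$ free of $\ell$. As $\ell$ is arbitrary, the lemma follows.
\end{proof}

\begin{lemma}\label{l:step}
If $\delta=|\tth-\theta_0|=o_p(1)$, then $\hat\I-\I=o_p(1)$ and
\[
\vect(\theta^+-\theta_0)=\I^{-1}\Pn(He)+o_p(n^{-1/2})+O_p(\delta\kappa^\gamma+\delta^{1+s_1}).
\]
\end{lemma}

\begin{proof}
Write $\|F\|_n^2=\Qn|F|^2$. If $F$ is determined by the training data, the conditional mean of $\|F\|_n^2$ is $P|F|^2\le C\|F\|^2$. So the bounds of Lemmas~\ref{l:pop}(c) and \ref{l:rough} also hold in probability for $\|\cdot\|_n$.

\emph{Step 1: the weights.} Lemma~\ref{l:pop}(c) provides $F^\circ$, determined by $\tth$ and with coordinates in $\hat\A$, such that $\|\check Z-F^\circ-R_{\tth}\|_n=o_p(1)$. The projection $\hat\Pi$ fixes $F^\circ$ and has bounded operator norm for $\|\cdot\|_n$. Hence
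\[
\|\hat R-R_{\tth}\|_n\le\|\hat\Pi R_{\tth}\|_n+o_p(1).
\]
For a coordinate $\tilde R$ of $R_{\tth}$, which is bounded, duality gives
\[
\|\hat\Pi\tilde R\|_n\le C\sup_{F\in\hat\A,\ \|F\|_n\le1}|\Qn(\check\omega\tilde RF)|\le C\,\Xi+C\|\check\omega-\omega\|_n=o_p(1).
\]
Also $\|R_{\tth}-R\|_n=o_p(1)$. Therefore $\|\hat R-R\|_n=o_p(1)$ and
\begin{equation}\label{weights}
\|A-H\|_n=o_p(1),\qquad \hat\I=\Qn(\omega RR^\top)+o_p(1)=\I+o_p(1).
\end{equation}

\emph{Step 2: the stochastic terms.} Decompose
\[
\Pn\{A(Y-\hat\mu)\}=\Pn(He)+\Pn\{(A-H)e\}+(\Pn-\Qn)\{A(\mu-\hat\mu)\}+\Qn\{A(\mu-\hat\mu)\}.
\]
Condition on the training data and the $X_i$, and in an observational study also on the $T_i$. The function $A$ is then fixed and the subjects remain independent. The second term has mean zero and second moment at most $C\|A-H\|_n^2/n$, so it is $o_p(n^{-1/2})$.

The third term vanishes in an observational study. In a randomized study $\hat\mu$ is bounded, and $\Delta_k$ varies by at most $C(h+\delta)$ on a slab, so $\|\hat\mu-\mu\|\le C(\|\check\mu-\mu\|+h+\delta)=o_p(1)$. The third term then has conditional mean zero and second moment at most
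\[
Cn^{-1}\Qn\{|A|^2(\mu-\hat\mu)^2\}\le Cn^{-1}\big(\|A-H\|_n^2+\|\mu-\hat\mu\|_n^2\big)=o_p(n^{-1}).
\]

\emph{Step 3: the drift.} Taylor's theorem gives, uniformly in $x$ and $k$,
\[
\mu_k(x)=m(x)+g_k(u_{\tth}(x))+Z_k(x)^\top\vect(\theta_0-\tth)+O(\delta^{1+s_1}).
\]
Replace $g_k$ by its Taylor polynomials on the grid cubes, and do the same for $m$ in an observational study. This shows that the sum of the first two terms is uniformly within $o(n^{-1/2})$ of an element of $\hat\A$. Also $\hat\mu\in\hat\A$. We have $\Qn(AF)=0$ on $\hat\A$, $\Qn(A\check Z^\top)=\hat\I$ and $\|A\|_n=O_p(1)$. Hence
\[
\Qn\{A(\mu-\hat\mu)\}=\hat\I\vect(\theta_0-\tth)+O_p(\delta\kappa^\gamma+\delta^{1+s_1})+o_p(n^{-1/2}).
\]
Substitute into \eqref{update}, and use \eqref{weights}, Lemma~\ref{l:pop}(b) and $\Pn(He)=O_p(n^{-1/2})$.
\end{proof}

\section{Upper bounds in Theorem~\ref{t:init} and proof of Theorem~\ref{t:main}}\label{p:init}

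Write $B_0=B_{\theta_0}$. If $M=B_0\Gamma B_0^\top$ with $cI_d\preceq\Gamma\preceq CI_d$, then $M_{11}=\Gamma$ and $M_{21}=\theta_0\Gamma$. Matrix inversion is Lipschitz near $\Gamma$, and $\vartheta$ is bounded. So for every matrix $M'$,
\begin{equation}\label{lip}
|\vartheta(M')-\theta_0|\le C\min(1,|M'-M|).
\end{equation}

\begin{proof}[Proof of the upper bound in Theorem~\ref{t:init}(a)]
Integration by parts gives
\[
\beta_{kj}:=-\int\Delta_k\nabla\phi_j=B_0\alpha_{kj},\qquad\alpha_{kj}=\int\phi_j\,(\nabla g_k\circ u_{\theta_0}).
\]
By (C.2) and the Arzel\`a--Ascoli theorem, the functions $\nabla g_k\circ u_{\theta_0}$ lie in a fixed compact subset of $L^2$. Their Parseval tails are thus uniformly small. By (C.3) we can choose $N$, depending only on $p,d,s,L$ and the basis, so that
$\Gamma=K^{-1}\sum_k\sum_{j\le N}\alpha_{kj}\alpha_{kj}^\top\succeq(2L)^{-1}I_d$. Put $M=B_0\Gamma B_0^\top$.

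Consider one round. Suppose that the cells meeting $\mathcal E$ are convex with volume at least $ch^d$. Suppose also that on each of them every $\Delta_k$ is uniformly within $\eta\le C$ of a polynomial of degree less than $s$. We claim that, uniformly over such partitions,
\begin{equation}\label{round}
|\hat M-M|=O_p(\eta+n^{-1/2}+\sqrt K/n).
\end{equation}

By John's theorem, a convex body $S\subset\mathbb R^p$ has an affine image lying between concentric balls of radii $1$ and $p$. Equivalence of norms in finite dimension then gives $\sup_Sb^2\le C\int_Sb^2/\mathrm{vol}(S)$ for polynomials $b$ of degree less than $s$. So on each cell an $L^2(P)$-orthonormal polynomial basis has squares bounded by $Ch^{-d}$. By Bernstein's inequality, all the empirical Gram matrices are at least half the identity, except with probability at most $Ch^{-d}\exp(-cnh^d)\to0$. Condition on covariates for which this holds in both samples.

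Let $\psi$ be a coordinate of $-\nabla\phi_j$. For piecewise polynomials $b$ on these cells, $|\int b\psi|\le C(\Pn b^2)^{1/2}$. Hence there is a piecewise polynomial $\hat\psi$, depending only on the covariates, with $\Pn\hat\psi^2\le C$ and $\int b\psi=\Pn(b\hat\psi)$ for all such $b$. The corresponding coordinate of $\hat\beta_{kj}$ is
\[
z_k=\int\hat\Delta_k\psi=\Pn(Y^{(k)}\hat\psi).
\]
Since $E(Y^{(k)}\mid X)=\Delta_k(X)$, its conditional mean is $\Pn(\Delta_k\hat\psi)=\int\Delta_k\psi+O(\eta)$. For $t\in\mathbb R^K$ with average $\bar t$, we have $\sum_kt_kY^{(k)}=Y(t_T-\bar t)/\pi_T(X)$, whose second moment given $X$ is at most $CK|t|^2$. So the conditional covariance matrix $\Sigma$ of $z=(z_k)$ satisfies $\Sigma\preceq C(K/n)I_K$.

An entry of $\hat M$ is a sum of $N$ terms $K^{-1}z^\top z'$, where $z$ and $z'$ are independent vectors of this kind. Their means $\bar z$ and $\bar z'$ have bounded coordinates. Each term has bias $O(\eta)$ and variance
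\[
K^{-2}\{\bar z^\top\Sigma'\bar z+\bar z'^\top\Sigma\bar z'+\mathrm{tr}(\Sigma\Sigma')\}\le C(n^{-1}+K/n^2).
\]
This proves \eqref{round}.

In the first round $\eta=Ch^{sd/p}\le Cn^{-d/(2p)}$. In a later round, condition on the preceding output $\tth$, with error $\delta$. Slabs are convex. Suppose the slab of a cube $Q$ contains $(w^\circ,v^\circ)\in\mathcal E$. Because $\mathcal E$ is at positive distance from the boundary of $\X$, for large $n$ the slab contains $\{(u-\tth^\top v,v):u\in Q,\ |v-v^\circ|\le c\}$. Its volume is thus at least $ch^d$. On a slab $u_{\theta_0}$ varies by at most $C(h+\delta)$, so a Taylor polynomial of $g_k$ composed with $u_{\theta_0}$ gives $\eta=C(h+\delta)^s$.

By \eqref{lip}, \eqref{round} and $h^s\le n^{-1/2}$, the successive errors satisfy $\delta_0=O_p(n^{-d/(2p)}+\epsilon_n)$ and $\delta_{j+1}=O_p(\delta_j^s+\epsilon_n)$. Hence $\delta_j=O_p(n^{-s^jd/(2p)}+\epsilon_n)$, which is $O_p(\epsilon_n)$ once $s^j\ge p/d$.
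\end{proof}

\begin{proof}[Proof of Theorem~\ref{t:init}(b)]
Put $\alpha=\gamma d/(2s)<1/2$, so that $\kappa^\gamma=O(n^{-\alpha})$. The matrix $K^{-1}\sum_k\int\nabla\Delta_k\nabla\Delta_k^\top$ equals $B_0\Gamma B_0^\top$, where $\Gamma$ is now the matrix in (C.3). By Lemma~\ref{l:rough} and \eqref{lip}, the starting error is $\delta_0=O_p(n^{-\alpha})$. Projection onto the ball does not increase the error. By induction, Lemma~\ref{l:step} gives $\delta_{j+1}=O_p(n^{-1/2}+n^{-\alpha s_1}\delta_j)$. So $\delta_j=O_p(n^{-1/2})$ once $j\ge1/(2\alpha s_1)=s/(\gamma ds_1)$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{t:main}]
In both cases $\kappa\to0$ and the initial error is $O_p(n^{-1/2})$. The remainders in Lemma~\ref{l:step} are then $o_p(n^{-1/2})$. Averaging over the two halves gives the expansion and the consistency of $\bar\I$. The vectors $H_{T_i}(X_i)e_i$ are independent and centered with covariance $\I$. Their fourth moments are bounded by Lemma~\ref{l:pop}(a) and (C.4). Lemma~\ref{l:pop}(b) and Lyapunov's central limit theorem give \eqref{eff}.
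\end{proof}

\section{Lower bounds}

We compare two families of laws $P_{0\lambda}$ and $P_{1\lambda}$, indexed by an array $\lambda$ of independent uniform signs. Let $\bar P_j=E_\lambda P_{j\lambda}^{\otimes n}$. The arms are divided into groups. The \emph{label} of a subject consists of $X$ and the group of $T$. In our constructions three properties hold.
\begin{enumerate}
\item[(i)] The label has the same distribution under all the laws.
\item[(ii)] Given the label, the law of $(T,Y)$ in both families involves only a set of signs determined by the label.
\item[(iii)] The average of this conditional law over $\lambda$ is the same in both families.
\end{enumerate}
Call a subject \emph{isolated} if it shares no sign with another subject.

\begin{lemma}\label{l:iso}
If, given its label, a subject fails to be isolated with probability at most $p_*$, then
$\KL(\bar P_1,\bar P_0)\le np_*\,E_\lambda\KL(P_{1\lambda},P_{0\lambda})$.
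\end{lemma}

\begin{proof}
Condition on all labels. By (ii), each mixture is a product with one factor for each isolated subject and one factor for all the others. By (iii), the factors of the isolated subjects agree. By joint convexity, the divergence between the remaining factors is at most the sum, over subjects who are not isolated, of their conditional divergences averaged over $\lambda$. Take the expectation over the labels and use (i).
\end{proof}

Let $\theta^\circ$ have a one in position $(1,1)$ and zeros elsewhere. The two families will have $\theta_0=0$ and $\theta_0=t\theta^\circ$, where $0<t\le1$. If $\KL(\bar P_1,\bar P_0)\le1/8$, Pinsker's inequality bounds the total variation distance by $1/4$. Every estimator $\bar\theta$ then satisfies
\begin{equation}\label{two}
\max_{j,\lambda}P_{j\lambda}^{\otimes n}(|\bar\theta-\theta_0|\ge t/2)\ge3/8 .
\end{equation}

Throughout, $f=1$, $m=0$ and $Y\in\{-1,1\}$. Let $G$ be smooth with compact support and equal to $c_0(u_1+u_2^2+\dots+u_d^2)$ on $[-1,1]^d$, where $c_0=1/(4d)$. There $|G|\le1/4$, and on $\X$ we have
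\[
G(u_{t\theta^\circ}(x))=G(w)+c_0tv_1,\qquad \nabla G(u_{t\theta^\circ}(x))=\nabla G(w).
\]
Also $\int_\X\nabla G(w)\nabla G(w)^\top dx\succeq(c_0^2/3)I_d$. Arms left over after grouping have $g_k=0$ and $\pi_k=1/K$. They form one further group, which involves no signs.

\begin{proof}[Proof of the lower bound in Theorem~\ref{t:init}(a)]
Let $\pi_k=1/K$, group the arms in pairs, and in both families put $g_{2j-1}=-g_{2j}=\lambda_jG$. Conditions (C.1)--(C.6) hold for large $L$, with a single compact set in (C.5). Given the label and $T$, the outcome is uniform after averaging over $\lambda$. So (i)--(iii) hold, and we may take
\[
p_*=1-(1-2/K)^{n-1}\le\min(1,2n/K).
\]
The conditional means lie in $[-1/4,1/4]$ and differ by at most $c_0t$ between the families. Hence $\KL(P_{1\lambda},P_{0\lambda})\le Ct^2$. Since $np_*\epsilon_n^2\le6$, Lemma~\ref{l:iso} and \eqref{two} apply with $t$ a small multiple of $\epsilon_n$.
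\end{proof}

\begin{proof}[Proof of Theorem~\ref{t:conv}(a)]
Pass to a subsequence with $K/n\ge\kappa_0>0$. Use the preceding families with $t=n^{-1/2}$. Write $U=u_{\theta_0}(X)$, and let $V$ be the last $p-d$ coordinates of $X$. In an arm with $g_k=\pm G$ we have $\omega_k=1/\{1-G(U)^2\}$ and
\[
R_k=\pm\vect\big[\{V-E(V\mid U)\}\nabla G(U)^\top\big],
\]
while $R_k=0$ in a leftover arm. Indeed, $Z-R\in\A_{\theta_0}$ and $\omega R$ satisfies \eqref{normal}, the first equation holding by the pairing. If $|U_1|\le(1-t)/2$, the fiber is the whole cube and $E(V\mid U)=0$. This event has probability $1-O(t)$. Thus, uniformly over both families,
\[
\I\to\I_\infty=\int_\X\frac{\vect\{v\nabla G(w)^\top\}\vect\{v\nabla G(w)^\top\}^\top}{1-G(w)^2}\,dx .
\]
The limit is positive definite by Lemma~\ref{l:pop}(b). Its first diagonal entry is $\iota=\int c_0^2v_1^2/\{1-G(w)^2\}\,dx$. A second order expansion of the binary divergence gives $n\KL(P_{1\lambda},P_{0\lambda})\to\iota/2$, uniformly in $\lambda$. By Lemma~\ref{l:iso},
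\begin{equation}\label{loss}
\limsup\KL(\bar P_1,\bar P_0)\le\{1-\exp(-2/\kappa_0)\}\,\iota/2 .
\end{equation}

Suppose that $\bar\theta$ satisfied \eqref{eff} along every sequence drawn from the two families. The convergence would then be uniform in $\lambda$, and so it would hold under the mixtures. The law of $\sqrt n\vect\bar\theta$ would converge to $N(0,\I_\infty^{-1})$ under $\bar P_0$, and to $N(\vect\theta^\circ,\I_\infty^{-1})$ under $\bar P_1$. The divergence between these limits is $\iota/2$. Divergence does not increase when passing to a statistic, and it is jointly lower semicontinuous under weak convergence. Hence $\liminf\KL(\bar P_1,\bar P_0)\ge\iota/2$, which contradicts \eqref{loss}.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{t:conv}(b)]
Let $h=\min\{1,(K/n^2)^{1/(2s+d)}\}$. By the identity in \eqref{band}, $\sqrt nh^s\to\infty$. For a small constant $c_1$ put
\[
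b_n=(\sqrt nh^s)^{-1/4},\qquad a_n=c_1b_nh^s,\qquad t=a_nb_n/c_0 .
\]
All three tend to zero, while $\sqrt n\,t\to\infty$.

Choose a smooth $\psi$ supported in $(-1,1)^d$ with $\sum_{l\in\mathbb Z^d}\psi(u-l)^2=1$ for all $u$. It is obtained by normalizing a bump function that is positive on $[-1/2,1/2]^d$. Put
\[
\zeta_j(u)=\sum_l\lambda_{jl}\,\psi(u/h-l).
\]
Then $|\zeta_j|\le C$, $\|\zeta_j\|_{C^s}\le Ch^{-s}$, $E_\lambda\zeta_j(u)=0$ and $E_\lambda\zeta_j(u)^2=1$.

Group the arms in fours, and index the arms of group $j$ by $(\tau,\varepsilon)\in\{-1,1\}^2$. In both families let
\[
\pi_k(x)=\{1+\tau b_nv_1\zeta_j(w)\}/K .
\]
The indices and links are
\[
P_{0\lambda}:\ \theta_0=0,\ \ g_k=\varepsilon(G+\tau a_n\zeta_j);\qquad\qquad P_{1\lambda}:\ \theta_0=t\theta^\circ,\ \ g_k=\varepsilon G .
\]
Within a group the links sum to zero and the propensity scores sum to $4/K$. So \eqref{model} and (i) hold.

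For large $n$, Conditions (C.1), (C.2), (C.4) and (C.6) follow from the bounds on $\zeta_j$. Condition (C.3) holds because the group average of $\nabla g_k\nabla g_k^\top$ is at least $\nabla G\nabla G^\top$. For each $n$, only finitely many functions on $\X$ occur as $f$, $m$, $K\pi_k$ or $\sigma_k^2$. They are uniformly within $o(1)$ of the set $\{0,1,1-G(w)^2\}$. Their union over $n$ therefore has compact closure, which gives (C.5).

Given the label $(x,j)$, the probability of arm $(\tau,\varepsilon)$ and outcome $y$ is
\begin{align*}
&\tfrac18\{1+\tau b_nv_1\zeta_j(w)\}\big[1+y\varepsilon\{G(w)+\tau a_n\zeta_j(w)\}\big]&&\text{under }P_{0\lambda},\\
&\tfrac18\{1+\tau b_nv_1\zeta_j(w)\}\big[1+y\varepsilon\{G(w)+a_nb_nv_1\}\big]&&\text{under }P_{1\lambda}.
\end{align*}
Both expressions involve only the signs $\lambda_{jl}$ with $\psi(w/h-l)\ne0$. Both have average $\frac18[1+y\varepsilon\{G(w)+a_nb_nv_1\}]$ over $\lambda$. This proves (ii) and (iii).

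Two subjects share a sign only if they are in the same group and their values of $w$ differ by less than $2h$ in every coordinate. So we may take $p_*=4n(4h)^d/K$. For given $\lambda$ the two laws have the same propensity scores, and their conditional means lie in $[-1/2,1/2]$ and differ by at most $Ca_n$. Lemma~\ref{l:iso} gives
\[
\KL(\bar P_1,\bar P_0)\le Cn^2h^da_n^2/K\le Cc_1^2\,n^2h^{2s+d}/K\le Cc_1^2 .
\]
For small $c_1$, \eqref{two} applies. Since $\sqrt n\,t\to\infty$, the theorem follows.
\end{proof}

\end{document}
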